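# Curvature Prevents Fragmentation: Guarantees for Every Step of Gradient Descent on Neighbor Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embeddings such as UMAP often tear connected data into pieces. Saidi, Hickok, Rieck and Blumberg observed that their curvature-based method, EmbedOR, largely avoids this. We prove that gradient descent on its objective, with the singular repulsion softened, does not fragment. On a bounded-degree graph with $N$ vertices and nonnegative Ollivier–Ricci curvature, initially short edges stay short forever, for repulsion weights up to $1/(N\operatorname{polylog}N)$. This threshold is sharp up to logarithms. Without curvature it can be smaller by a factor of almost $N$. The estimate extends to EmbedOR's affinities on uniform samples from any closed manifold of dimension at least two, where we also show that the connected components separate. From a well-spread start, such as a scaled random projection, edges stay short at UMAP's level of repulsion and polynomially beyond it. In dimension at least three this includes a range in which every global minimizer is torn, although gradient descent never tears a single edge.

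## 1 Introduction

Neighbor embeddings such as tSNE [2] and UMAP [3] draw a dataset in the plane by attracting similar points and repelling the others. The attraction between two points weakens once they are more than a unit apart, so a stretched edge can snap. The result is *fragmentation*: a connected region is drawn as several pieces, which a user will read as clusters.

Saidi, Hickok, Rieck and Blumberg [1] proposed EmbedOR as a remedy. It computes affinities from a metric built with Ollivier–Ricci curvature, and then optimizes a UMAP-type objective. Their central claim is that this separates the components of the data without fragmenting them. Their theorems show that tSNE, run on their metric in the regime of [6], separates the components. As they point out, this does not cover the EmbedOR objective. Their evidence that EmbedOR avoids fragmentation is experimental.

We show that curvature controls fragmentation along the whole optimization. The relevant parameter is $\gamma=\lambda N/k$, where $\lambda$ is the weight of the repulsion and $k$ is the largest weighted degree. EmbedOR uses $\lambda=N^{-2}$. UMAP's negative sampling corresponds to $\gamma$ of order one [4].

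### 1.1 Contributions

1. On nonnegatively curved graphs of bounded degree, we bound every edge at every iteration by twice the longest initial edge plus $\sqrt\gamma\operatorname{polylog}N$ (Theorem 3.2). Neither the order $\sqrt\gamma$ nor the curvature hypothesis can be removed (Proposition 3.3).
2. We prove the same estimate on sampled manifolds, with no condition on the sign of their curvature (Theorem 3.4). This gives both halves of the claim of [1] for gradient descent (Corollary 3.5).
3. We show that a well-spread start prevents fragmentation for polynomially large $\gamma$, even when all global minimizers are torn (Theorem 3.6). In that range, continuity of the picture is due to the optimizer and cannot be inferred from minimizers of the loss.

### 1.2 Related Work

The guarantees of [5, 6, 7] concern the early exaggeration phase of tSNE on clustered data. Jeong and Wu [8] study boundedness of the tSNE gradient flow, and Islam and Fleischer [9] analyze UMAP updates one pair at a time. Calder, Huang, Murray and Pickarski [10] relate tSNE to the ill-posed Perona–Malik equation and show that cutting the data lowers its limiting energy. Our torn competitor in Theorem 3.6 uses their cutting idea. Haridas and Murray [11] construct critical points of tSNE that break the topology of the data. Experiments link fragmentation to curvature [1, 12], repulsion [13] and initialization [14]. We know of no earlier theorem that excludes tearing along the entire trajectory of such a method.

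Our proof uses the two-point maximum principle of [15, 16]. Its linear ingredients on graphs, a good optimal coupling and Lemma A.7, are due to Münch [17]. Linear Lipschitz estimates on sampled manifolds appear in [18]. We also borrow the concave change of metric [19], induction over scales [20], entropy bounds for random walks [21], and the symmetrization of singular pair forces [22]. The new ingredient is a family of correctors that absorbs the repulsion wherever the embedding is stretched.

## 2 Preliminaries

Throughout, $\ell=\log N$. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.1 Differential Geometry

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact submanifold without boundary, of dimension $d\ge2$. Its geodesic distance $d_{\mathcal M}$ is infinite between components. We use three known facts.

**(G1) Matching** [23, Theorem 2]. Let $\mathcal M$ be connected and let $x_1,\dots,x_N$ be independent uniform samples. With high probability, $\mathcal M$ splits into cells $V_i$ of equal volume, with all of $V_i$ within distance $C\ell N^{-1/d}$ of $x_i$.

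**(G2) Heat kernel** [24, Chapter 5]. The transition density $H_t(x,z)$ of Brownian motion is symmetric. For small $t$ and $r=d_{\mathcal M}(x,z)$, it equals $(2\pi t)^{-d/2}e^{-r^2/2t}(1+O(t+r))$ uniformly. Its mass outside the ball of radius $r$ is at most $Ce^{-cr^2/t}$.

**(G3) Reflection coupling** [25, 26]. Brownian motions started at finite distance $r$ can be coupled so that they agree after their meeting time $\sigma$, and their distance at time $t$ is at most $r+2W_{t\wedge\sigma}+Ct$. Here $W$ is a standard real Brownian motion in the filtration of the coupling.

### 2.2 Ollivier–Ricci Curvature

Let $p_{ij}=p_{ji}\in[0,1]$ be affinities, with $p_{ii}=0$, and put $k=\max_i\sum_jp_{ij}$. Given a graph $G$ on $\{1,\dots,N\}$, let $m_i$ be the law of a step that moves from $i$ to each neighbor $j$ with probability $p_{ij}/4k$ and otherwise stays. The curvature [27] of an edge is
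$$\kappa(i,j)=1-W_1(m_i,m_j),$$
where $W_1$ is the Wasserstein distance for the hop metric. With unit weights, paths, grids and Cayley graphs of abelian groups have $\kappa\ge0$.

The variant $\kappa^\circ$ in [1] uses uniform measures on the two neighborhoods, with the endpoints removed. The EmbedOR metric $\Delta^{\mathcal E}$ is the shortest-path metric for the edge lengths $\frac17\|x_i-x_j\|\,\mathcal E(\kappa^\circ(i,j))$, where
$$\mathcal E(\kappa)=1+\Big(1-\frac{\log(1+\kappa/2)}{\log(3/2)}\Big)^p .$$
For $p\ge1$ we have $\mathcal E\ge1$, and $\mathcal E(\kappa)=1+O(1-\kappa)$ near $\kappa=1$.

### 2.3 Stochastic Neighbor Embeddings

The EmbedOR affinities are
$$p_{ij}=\tfrac12e^{-\Delta^{\mathcal E}(x_i,x_j)^2/\sigma_i^2}+\tfrac12e^{-\Delta^{\mathcal E}(x_i,x_j)^2/\sigma_j^2}.$$
The bandwidth $\sigma_i$ is chosen so that the law on $j\ne i$ proportional to the first exponential has entropy $\log\tau$. The number $\tau$ is the perplexity.

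For $Y=(y_1,\dots,y_N)$ in the plane and $r_{ij}=|y_i-y_j|$, the loss is
$$\mathcal L(Y)=\sum_{i<j}\Big[p_{ij}\log(1+r_{ij}^2)+\lambda(1-p_{ij})K(r_{ij})\Big],\qquad K(r)=\log\frac{1+r^2}{\delta+r^2}. \tag{1}$$
At $\delta=0$ this is the objective of [1], up to an additive constant. We take $0<\delta\le\frac12$. Some softening is necessary in discrete time, since otherwise a near collision throws two points arbitrarily far apart. We study
$$Y_{t+1}=Y_t-\frac h{8k}\nabla\mathcal L(Y_t),\qquad 0<h\le1. \tag{2}$$
Our edge bounds are uniform in $h$, so they also hold for the gradient flow.

## 3 Method and Theoretical Results

### 3.1 Setting and assumptions

Our first theorem is deterministic. The others use the sampling model of [1], with the noisy edges chosen arbitrarily.

**Assumption 3.1.** The points $X=(x_1,\dots,x_N)$ are independent and uniform on $\mathcal M$. The neighbor graph joins all pairs within a fixed, sufficiently small Euclidean distance $r_0$. It may contain up to $N^\beta$ further edges at each vertex, with $\beta<1$ fixed. The affinities are those of EmbedOR, with $p\ge1$ fixed and $\ell^{C_0}\le\tau\le N^{1-c_0}$. Here $c_0>0$ is fixed and $C_0$ is a sufficiently large constant.

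Define the neighborhood scale $\varepsilon$ by $\tau=N(\pi e)^{d/2}\varepsilon^d/\mathrm{Vol}(\mathcal M)$. We measure fragmentation by
$$\operatorname{Lip}(Y)=\max_{i,j}\frac{|y_i-y_j|}{1+d_{\mathcal M}(x_i,x_j)/\varepsilon}.$$
A single torn pair of neighbors makes this quantity large.

### 3.2 Graphs of nonnegative curvature

Write $\operatorname{len}(Y)$ for the length of the longest edge of $G$ in the embedding $Y$.

**Theorem 3.2 (Curvature prevents fragmentation).** *Let $G$ contain every pair with $p_{ij}>\lambda$. Suppose that its edges have $\kappa\ge0$ and affinity at least $p_{\min}>0$. Let $\delta\ge\gamma/8$ and $\Lambda=C\ell+4k/p_{\min}$, where $C$ is an absolute constant. If*
$$s:=2\operatorname{len}(Y_0)+\Lambda^{12}\sqrt\gamma\le\Lambda^{-6},$$
*then $\operatorname{len}(Y_t)\le s$ for all $t\ge0$.*

Pairs with affinity at most $\lambda$ are unrestricted. This gives curvature reweighting a precise target: it suffices to push the offending edges below $\lambda$, provided that the remaining graph is nonnegatively curved.

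**Proposition 3.3 (Sharpness).** *Give edges affinity one and all other pairs affinity zero.*

*(a) On an even cycle with $N\ge20$, let $\gamma>0$ and $\delta=\min(\gamma/8,1/2)$. There are starts of arbitrarily small diameter from which every edge reaches length $\sqrt\gamma/4$.*

*(b) Join the roots of two equal complete binary trees. Let $\delta=1/2$ and $\lambda=\ell^{16}/N^2$. For large $N$, there is a start with $\operatorname{len}(Y_0)=2\ell^{-7}$ from which some edge exceeds length $\ell$.*

Example (b) satisfies every hypothesis of Theorem 3.2 except $\kappa\ge0$.

### 3.3 The EmbedOR algorithm on manifolds

**Theorem 3.4 (Sampled manifolds).** *Under Assumption 3.1, the following holds with high probability. For all $\lambda\ge N^{-2}$, $\delta\ge\gamma/8$ and $Y_0$ with $\operatorname{Lip}(Y_0)+\sqrt\gamma\le\ell^{-19}$,*
$$\operatorname{Lip}(Y_t)\le\ell^{13}\big(\operatorname{Lip}(Y_0)+\sqrt\gamma\big)\qquad\text{for all }t\ge0.$$

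Any initialization, including a spectral one, meets the condition on $Y_0$ once it is scaled down.

Short edges would mean little if the whole picture collapsed. The next result excludes this for connected data, and shows that distinct components separate. Let $\Phi$ denote a $2\times D$ matrix of independent standard Gaussians.

**Corollary 3.5 (EmbedOR's repulsion).** *Under Assumption 3.1, let $\lambda=N^{-2}$, $L=\sqrt\gamma/\varepsilon$ and $\delta=\gamma+L^3$. The following hold with high probability.*

*(a) If $\mathcal M$ is connected and $Y_0=L\Phi X$, then at every iteration*
$$\frac{|y_i-y_j|}{\operatorname{diam}Y_t}\le\ell^{15}\big(\varepsilon+d_{\mathcal M}(x_i,x_j)\big)\qquad\text{for all }i,j.$$

*(b) Suppose that $\Delta^{\mathcal E}$ is finite. For Lebesgue-almost every $Y_0$ with $\operatorname{Lip}(Y_0)\le\ell\sqrt\gamma$, the iterates converge. For all large $t$, each embedded component has diameter at most half the distance between any two embedded components.*

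Part (b) gives a full visualization in the sense of [1, 6].

### 3.4 Strong repulsion

Proposition 3.3(a) shows that a small start can tear once $\gamma$ is a large constant. A well-spread start tolerates much more repulsion.

**Theorem 3.6 (Gradient descent does not tear, but minimizers do).** *Under Assumption 3.1, let $\mathcal M$ be connected, let $\delta$ be fixed, and let $\ell^{-40}\le\gamma\le\varepsilon^{-1/100}$. The following hold with high probability.*

*(a) If $\operatorname{Lip}(Y_0)\le\varepsilon^{1/4}$ and $\mathcal L(Y_0)\le Nk\,\varepsilon^{0.99}$, then*
$$\operatorname{Lip}(Y_t)\le\ell^{-5}\qquad\text{for all }t\ge0.$$
*The start $Y_0=\gamma^{1/4}\varepsilon^{-1/2}\Phi X$ satisfies both conditions.*

*(b) There is a constant $C$ such that, if $d\ge3$ and $\gamma\ge\ell^{C}$, every global minimizer $Y^*$ of $\mathcal L$ has*
$$\operatorname{Lip}(Y^*)\ge\varepsilon^{-1/2}\ell^{-C}.$$

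Since $\varepsilon$ is polynomially small in $N$, the minimizers in (b) put some neighbors polynomially far apart. Gradient descent keeps all neighbors at distance $o(1)$.

### 3.5 A note on the method and its limits

The repulsion on $y_i$ is at most $\gamma$ times the average of $1/|y_i-y_j|$. This can be far too large for a direct maximum principle. However, a suitably modified mean distance from $y_i$ to the other points has a Hessian of the same order. Wherever edges have length about $s$, the attraction decreases this function at a rate that pays for the repulsion, provided $s^2\gg\gamma$. Curvature supplies a maximum principle whose contact points always have such stretched edges.

We analyze full-gradient updates, whereas [1] samples pairs. The kernel is the Student kernel of [1], not UMAP's fitted one. As in [1], noise affects the graph and not the sample positions. Our logarithmic factors are too large to give numerical guarantees at practical sample sizes, and Corollary 3.5(b) gives no rate.

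## 4 Conclusion

Nonnegative curvature raises the repulsion that a bounded-degree graph is guaranteed to withstand from at most about $N^{-2}$ to about $N^{-1}$. The same mechanism protects samples from closed manifolds, and it continues to work after the global minimizers have torn. We leave open the stochastic version of these results and the optimal power of $\varepsilon$ in Theorem 3.6.

## References

[1] T. L. Saidi, A. Hickok, B. Rieck, A. J. Blumberg. EmbedOR: Provable cluster-preserving visualizations with curvature-based stochastic neighbor embeddings. arXiv:2509.03703.

[2] L. van der Maaten, G. Hinton. Visualizing data using t-SNE. *JMLR*, 2008.

[3] L. McInnes, J. Healy, J. Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426.

[4] S. Damrich, F. Hamprecht. On UMAP's true loss function. *NeurIPS*, 2021.

[5] G. Linderman, S. Steinerberger. Clustering with t-SNE, provably. *SIAM J. Math. Data Sci.*, 2019.

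[6] S. Arora, W. Hu, P. Kothari. An analysis of the t-SNE algorithm for data visualization. *COLT*, 2018.

[7] T. Cai, R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *JMLR*, 2022.

[8] S. Jeong, H.-T. Wu. Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold. Preprint, 2024.

[9] M. T. Islam, J. Fleischer. The shape of attraction in UMAP. arXiv:2503.09101.

[10] J. Calder, Z. Huang, R. Murray, A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.

[11] N. Haridas, R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379.

[12] X. Li, R. Zhang. Understanding and improving UMAP with geometric and topological priors. arXiv:2601.16552.

[13] J. N. Böhm, P. Berens, D. Kobak. Attraction-repulsion spectrum in neighbor embeddings. *JMLR*, 2022.

[14] D. Kobak, G. Linderman. Initialization is critical for preserving global data structure in both t-SNE and UMAP. *Nature Biotechnology*, 2021.

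[15] H. Ishii, P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations*, 1990.

[16] B. Andrews, J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Anal. PDE*, 2013.

[17] F. Münch. Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates. arXiv:1907.13514.

[18] J. Calder, N. García Trillos, M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 2022.

[19] A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*, 2016.

[20] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 1987.

[21] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

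[22] J.-M. Delort. Existence de nappes de tourbillon en dimension deux. *J. Amer. Math. Soc.*, 1991.

[23] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.

[24] E. Hsu. *Stochastic Analysis on Manifolds*. AMS, 2002.

[25] W. Kendall. Nonnegative Ricci curvature and the Brownian coupling property. *Stochastics*, 1986.

[26] M. Cranston. Gradient estimates on manifolds using coupling. *J. Funct. Anal.*, 1991.

[27] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.

[28] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[29] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

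## Appendix A: Theoretical Results and Proofs

### A.1 Setting and assumptions

One framework covers both graphs and manifolds. Let $(\Omega,\mu)$ be a probability space with a metric $\rho$ taking values in $[0,N]\cup\{\infty\}$. Let $q\ge0$ be a symmetric kernel that vanishes where $\rho>1$ and satisfies
$$\bar q(x):=\int q(x,z)\,d\mu(z)\le\tfrac14,\qquad q(x,z)\le N\bar q(x).$$
A *step* from $x$ jumps according to $q(x,z)\,d\mu(z)$ and otherwise stays at $x$.

**Definition A.1.** The walk is *$\theta$-regular* if, writing $\rho=\rho(x,x')$:

- **(W1)** If $0<\rho<\infty$, steps $Z,Z'$ from $x,x'$ can be coupled so that $\mathbb E\rho(Z,Z')\le\rho$ and $\mathbb P[\rho(Z,Z')\le\rho-\theta]\ge\theta$.
- **(W2)** If $1<\rho<\infty$, then $\mathbb P[\rho(Z,x')\le\rho-\theta]\ge\theta$.

Fix such a walk. Let $\Lambda\ge\max(\ell,1/\theta)$ exceed a sufficiently large absolute constant, and put $\eta=\Lambda^{-5}$. For functions on $\Omega$, write
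$$\nabla\varphi(x,z)=\varphi(z)-\varphi(x),\qquad [\varphi]=\sup_{\rho\le1}|\nabla\varphi|,\qquad \operatorname{div}G(x)=\int G(x,z)q(x,z)\,d\mu(z).$$
Let $Q\varphi=\varphi+h\operatorname{div}\nabla\varphi$. Unmarked integrals are with respect to $\mu$.

We consider bounded maps $u_t:\Omega\to\mathbb R^2$ that satisfy
$$u_{t+1}=A_tu_t+hF_t,\qquad A_t\varphi=\varphi+h\operatorname{div}(a_t\nabla\varphi),\qquad F_t(x)=\int g_t(x,y)\,d\mu(y). \tag{3}$$
Here $g_t$ is antisymmetric and $a_t=a/(1+|\nabla u_t|^2)$, where $a$ is symmetric and $|a-1|\le\Lambda^{-11}$. Each $A_t$ is a self-adjoint Markov operator with holding probability at least $\frac12$.

Fix $0<s\le\Lambda^{-6}$. If $[u_t]\le s$, then $|a_t-1|\le\Lambda^{-10}$ wherever $q>0$. Call $x$ *taut* at time $t$ if a step $Z$ from $x$ satisfies
$$\mathbb P\big[|u_t(Z)-u_t(x)|\ge\theta s/4\big]\ge\theta.$$
Otherwise call it *slack*.

**Definition A.2.** A *corrector at scale $n$ up to time $T$* consists of real functions $b_0,\dots,b_T$ and numbers $\zeta_0,\dots,\zeta_{T-1}\ge0$ such that:

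- **(C1)** $\|b_t\|_\infty\le\eta sn$ for $t\le T$, and $[b_t]\le\eta s$ for $t<T$.
- **(C2)** $b_{t+1}-A_tb_t+h|F_t|\le\zeta_t+h\eta s\,\mathbf 1_{\rm slack}$ pointwise for $t<T$.
- **(C3)** $\sum_{t\in I}\zeta_t\le\eta s(n+h|I|/n)$ for every interval $I$ of times.

### A.2 Theorems

We first state three lemmata, which are proved in Section A.3.

**Lemma A.3 (Two-point principle).** *Let $n_0\le2N$ be a power of two. Suppose that:*

- *$[u_t]\le s$ for $t<T$;*
- *$|\nabla u_0|\le s\rho/2$;*
- *$|\nabla u_t|\le s\rho/2$ whenever $\rho>n_0$ and $t\le T$;*
- *there is a corrector up to time $T$ at each scale $n=1,2,4,\dots,n_0$.*

*Then $[u_T]\le s$.*

Write $\langle v\rangle=(s^2+|v|^2)^{1/2}$.

**Lemma A.4 (Test function).** *Let $R=2^Js$, where $0\le J\le C\Lambda$ is an integer. There is an even smooth function $\chi:\mathbb R^2\to\mathbb R$ with*
$$|\chi|\le C\Lambda R,\qquad|\nabla\chi|\le C\Lambda,\qquad|\nabla\chi(v)-\nabla\chi(v')|\le C\Lambda\frac{|v-v'|}{\langle v\rangle}. \tag{4}$$
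*If $[u_t]\le s$, then for all $x\in\Omega$ and $\xi\in\mathbb R^2$,*
$$\chi(A_tu_t(x)-\xi)\le A_t\big(\chi(u_t-\xi)\big)(x)+\frac{Ch\Lambda s^2}R-\frac{ch\theta^3s^2}{\langle u_t(x)-\xi\rangle}\mathbf 1_{\rm taut}(x). \tag{5}$$

From now on, $\lesssim$ hides a factor $C\ell^C$. Constants in statements about manifolds may depend on $\mathcal M$ and on the fixed parameters.

**Lemma A.5 (Sampled manifolds).** *Under Assumption 3.1, with high probability, $\mathcal M$ carries a $(c/\ell)$-regular walk and a partition into cells $V_i$ of mass $1/N$ with the following properties. Take $\Lambda=C\ell$, and lift $Y$ to the map $u$ that equals $y_i$ on $V_i$.*

*(i) Let $x\in V_i$ and $z\in V_j$, with $i\ne j$. If $q(x,z)>0$, then $Np_{ij}/4k=a(x,z)q(x,z)$, with $a$ as in (3). Otherwise $p_{ij}\le e^{-c\ell^2}$. Moreover, $k\asymp\tau$ and $\sum_jp_{ij}\|x_i-x_j\|^2\le Ck\varepsilon^2$.*

*(ii) $|\nabla u|\le C\ell\operatorname{Lip}(Y)\rho$ and $\operatorname{Lip}(Y)\le C[u]$.*

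*(iii) If $\mathcal M$ is connected, then $\|\varphi-\int\varphi\|_1\lesssim\varepsilon^{-1}\iint|\nabla\varphi|\,q$ for bounded $\varphi$. If in addition $\varphi\ge0$ vanishes on a set of mass $\frac12$, then $\|\varphi\|_2^2\lesssim\varepsilon^{-2}\iint|\nabla\varphi|^2q$.*

#### A.2.1 Theorems 3.2 and 3.4

Both theorems follow from one estimate.

**Proposition A.6.** *Suppose that $\Lambda^{12}\sqrt\gamma\le s\le\Lambda^{-6}$, that $|\nabla u_0|\le s\rho/2$, and that*
$$|g_t|\le\gamma\,(\gamma+|\nabla u_t|^2)^{-1/2}. \tag{6}$$
*Then $[u_t]\le s$ for all $t$.*

*Proof.* We use induction on $T$ and apply Lemma A.3 with $n_0\ge N$. Only the correctors need to be constructed. At scale $n$, take $R=sn$, $\alpha=\Lambda^{-7}$ and
$$b_t(x)=\alpha\int\chi(u_t(x)-u_t(y))\,d\mu(y),\qquad\zeta_t=h\eta s/n.$$
Condition (C1) follows from (4), and (C3) is immediate.

Fix $t<T$ and drop it from the notation. Put $V(x)=\int\langle u(x)-u(y)\rangle^{-1}d\mu(y)$, so that $V\le1/s$. By (6),
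$$|g|\le\frac{s\sqrt\gamma}{\langle\nabla u\rangle}\le\frac{\Lambda^{-12}s^2}{\langle\nabla u\rangle},\qquad |F|\le\Lambda^{-12}s^2V\le\Lambda^{-12}s. \tag{7}$$
Since $|Au-u|\le s$, the last bound in (4) gives
$$\frac{b_{t+1}(x)}\alpha\le\int\chi(Au(x)-Au(y))\,d\mu(y)+h\int\nabla\chi(u(x)-u(y))\cdot(F(x)-F(y))\,d\mu(y)+Ch\Lambda^{-11}s^2V(x).$$
The term containing $F(x)$ is at most $Ch\Lambda^{-11}s^2V(x)$. By antisymmetry, the term containing $F(y)$ has absolute value
$$\frac h2\left|\iint\big(\nabla\chi(u(x)-u(y))-\nabla\chi(u(x)-u(y'))\big)\cdot g(y,y')\,d\mu(y)\,d\mu(y')\right|.$$
It obeys the same bound, by (4) and the inequality $|u(y)-u(y')|\,|g(y,y')|\le\Lambda^{-12}s^2$.

For the first integral, apply (5) at $y$ with $\xi=Au(x)$. Discard the negative term and use that $A$ preserves $\mu$. This replaces $Au(y)$ by $u(y)$ at a cost of $Ch\Lambda s/n$. Then apply (5) at $x$ with $\xi=u(y)$. Together with (7), this gives
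$$b_{t+1}-Ab_t+h|F|\le hs^2V\big(2\Lambda^{-12}-c\alpha\theta^3\mathbf 1_{\rm taut}\big)+Ch\Lambda^{-6}s/n.$$
At taut points the bracket is negative, because $\alpha\theta^3\ge\Lambda^{-10}$. At slack points the first term is at most $2h\Lambda^{-12}s$. This proves (C2). ∎

*Proof of Theorem 3.2.* The update (2) reads
$$y_i\leftarrow y_i+\frac h{4k}\sum_jp_{ij}\frac{y_j-y_i}{1+r_{ij}^2}+\frac hN\sum_j\frac{\gamma(1-\delta)(1-p_{ij})(y_i-y_j)}{4(\delta+r_{ij}^2)(1+r_{ij}^2)}. \tag{8}$$
Let $\mu$ be uniform on the vertices and let $\rho$ be the hop metric. Take $a=1$, and $q=Np_{ij}/4k$ on the edges. Put the repulsion and the attraction along non-edges into $g_t$. These contribute at most $\frac\gamma4(\delta+r_{ij}^2)^{-1/2}$ and $\frac\gamma4(1+r_{ij}^2)^{-1/2}$, respectively. Since $\delta\ge\gamma/8$ and $\gamma\le1$, we obtain (6).

Take $\theta=p_{\min}/4k$. Given $x\ne x'$ in one component, let $z$ be a neighbor of $x$ that is closer to $x'$. A step from $x$ reaches $z$ with probability at least $\theta$, which gives (W2).

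By $\kappa\ge0$ and the triangle inequality for $W_1$, some coupling has $\mathbb E\rho(Z,Z')\le\rho(x,x')$. In this coupling both walkers stay with probability at least $\frac12$. Take mass $\theta$ from that event and mass $\theta$ from $\{Z=z\}$, and exchange their second coordinates. The pairs $(x,x'),(z,Z')$ become $(x,Z'),(z,x')$. The cost does not increase, since $\rho(z,x')=\rho(x,x')-1$ and $\rho(x,Z')\le\rho(z,Z')+1$. This gives (W1), so Proposition A.6 applies. ∎

*Proof of Theorem 3.4.* By Lemma A.5(i), the lift of (8) has the form (3). Pairs with $q=0$ have $p_{ij}\le\lambda$, so (6) holds as above. Apply Proposition A.6 with $s=\Lambda^{12}(\operatorname{Lip}(Y_0)+\sqrt\gamma)$, and use Lemma A.5(ii). ∎

#### A.2.2 Proposition 3.3

(a) The configurations $y_i=(-1)^i(r/2,0)$ are preserved by (8). One step multiplies $r$ by
$$1+\frac h{2(1+r^2)}\left(\frac{\gamma(1-\delta)(1/2-2/N)}{\delta+r^2}-1\right).$$
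In the inner fraction, the numerator is at least $\gamma/5$. While $r^2\le\gamma/16$, the denominator is at most $3\gamma/16$. Hence $r$ grows geometrically until it exceeds $\sqrt\gamma/4$.

(b) Place the two trees at $\pm\ell^{-7}$ on a line. The iterates stay on the line and remain mirror symmetric.

Coordinates in the right tree stay positive. Indeed, the attraction leaves at least $2y_i/3$. The pair repulsion is odd and $C\gamma$-Lipschitz, so pairing each point with its mirror image bounds its average by $C\gamma y_i$. Omitting neighbors from this average only adds an attraction of weight $O(\gamma/N)$.

Suppose that no edge ever exceeds length $\ell$. Then $|y_i|\le C\ell^2$ at all times. Let $S_t$ be the sum of the coordinates in the right tree. Forces within that tree cancel, so
$$S_{t+1}-S_t\ge h\big(c\gamma\ell^{-8}S_t-1\big).$$
Since $\gamma\ell^{-8}S_0=\ell/6$, we get $S_t\to\infty$, a contradiction. ∎

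#### A.2.3 Corollary 3.5

We have $L^2=1/(Nk\varepsilon^2)\le C\tau^{-2}$, so $L\le\ell^{-60}$ when $C_0$ is large. The Hessians of $\log(1+|v|^2)$ and $K(|v|)$ are bounded above by $2$ and $2+1/(4\delta)$. Therefore
$$\nabla^2\mathcal L\le4k+\gamma k\big(2+1/(4\delta)\big)\le7k.$$
It follows that each step decreases the loss by at least $(4k/h)|Y_{t+1}-Y_t|^2$, and that the update map has an invertible Jacobian everywhere.

(a) Divide $\mathcal L(Y_t)\le\mathcal L(Y_0)$ by $\lambda\sum_{i<j}(1-p_{ij})$, which is at least $\lambda N^2/4$. Since $K$ is decreasing, Lemma A.5(i) gives
$$K(\operatorname{diam}Y_t)\le\log L^{-2}+C\|\Phi\|^2+\frac C{N^2}\sum_{i<j}\log\big(1+|\Phi(x_i-x_j)|^{-2}\big).$$
The last two terms have bounded expectation, so their sum is at most $\log\ell$ with high probability. Hence $\delta+(\operatorname{diam}Y_t)^2\ge L^2/\ell$. Since $\delta=L^2(\varepsilon^2+L)$, we get $\operatorname{diam}Y_t\ge L/\ell$. Combine this with Theorem 3.4 and $\operatorname{Lip}(Y_0)\le\|\Phi\|\sqrt\gamma$.

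(b) All affinities are positive, the loss decreases, and the mean of $Y_t$ is conserved. Thus the iterates are bounded. Bounded gradient iterates of an analytic function with the above decrease converge to a critical point [28].

By Theorem 3.4, each embedded component always has diameter at most $r=CL\ell^{14}$. Suppose that two components are within distance $3r$ in the limit. Translate one of them by $v\in\mathbb R^2$. The planar Laplacian of $\log(\delta+|v|^2)$ is $4\delta/(\delta+|v|^2)^2$. Each component has at least $cN$ points, and affinities between components are at most $\lambda$. So the Laplacian of the loss in $v$, at $v=0$, is at most
$$\lambda N^2\Big(8-\frac{c\delta}{(\delta+25r^2)^2}\Big).$$
This is negative, because $\delta\to0$ and $r^4/\delta\le CL\ell^{56}\to0$.

The limit is therefore a fixed point at which the Jacobian of the update has an eigenvalue greater than one. For a $C^1$ map with everywhere invertible Jacobian, the starts that converge to such points form a null set [29, Theorem 2]. For every other start, the distances between components eventually exceed $2r$. ∎

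#### A.2.4 Theorem 3.6

Write $\bar{\mathcal L}=\mathcal L/Nk$. Since $K(r)\asymp(1+r)^{-2}$ and $(k+1)/N\le C\varepsilon^d$, every configuration satisfies
$$\mathcal C(Y):=\frac1{N^2}\sum_{i,j}(1+r_{ij})^{-2}\le C\big(\bar{\mathcal L}(Y)/\gamma+\varepsilon^d\big). \tag{9}$$
The lifted dynamics has the form (3), with
$$|g_t|\le C\gamma(1+|\nabla u_t|)^{-3}+N^{-10}(1+|\nabla u_t|)^{-1}.$$
Put $E=\varepsilon^{0.99}$ and $s=\Lambda^{-6}$. Steps 1–3 prove the bound in (a). Step 4 checks the stated start, and Step 5 proves (b).

**Step 1: the loss decreases.** Suppose that $\bar{\mathcal L}(Y_t)\le E$. Tile the plane by unit squares, and let $\nu_P$ be the fraction of points in the square $P$. By (9), $\sum_P\nu_P^2\lesssim E$. Cauchy–Schwarz over the squares gives
$$\gamma\sup_\xi\int(1+|\xi-u_t|)^{-2}\lesssim\gamma\sqrt E\le\varepsilon^{0.485},\qquad\text{and hence}\quad\|F_t\|_\infty\lesssim\varepsilon^{0.485}. \tag{10}$$
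Each point therefore moves by at most one. Along the segment from $Y_t$ to $Y_{t+1}$, (10) gives $\nabla^2\mathcal L\le(4+o(1))k$. So the loss drops by at least $(4k/h)|Y_{t+1}-Y_t|^2$.

By induction, these bounds hold at all times. With $d_t=\|u_{t+1}-u_t\|_2$, we also obtain
$$\sum_td_t^2\le hE,\qquad\sum_{t\in I}d_t\le\sqrt{h|I|E}. \tag{11}$$
We now assume $[u_t]\le s$ for $t<T$ and check the remaining hypotheses of Lemma A.3. The condition on $u_0$ follows from Lemma A.5(ii).

**Step 2: the diameter.** Translate so that the conserved mean is zero. Fix a unit vector $e$, and put
$$\varphi_t=e\cdot u_t,\qquad\Theta(r)=\max_{t<T}\mu(\varphi_t>r),\qquad r_1=\varepsilon^{-0.758}.$$
Since edges are short, $\iint|\nabla u_t|^2q\le CE$ for $t<T$. Lemma A.5(iii) gives $\|\varphi_t\|_1\lesssim\sqrt E/\varepsilon$, so $\Theta(r_1)\le\frac12$. Also $\varphi_0\le C\varepsilon^{-3/4}\le r_1$.

For $r\ge r_1$, let $\psi_t=(\varphi_t-r)_+$. We have $(A_t\varphi_t-r)_+\le A_t\psi_t$ and $|A_t\varphi_t-\varphi_t|\le s$. Expanding the square gives
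$$\|\psi_{t+1}\|_2^2\le\|A_t\psi_t\|_2^2+2h\int\psi_t\,e\cdot F_t+Ch\|F_t\|_\infty\Theta(r-1).$$
The spectrum of $A_t$ lies in $[0,1]$, so Lemma A.5(iii) gives
$$\|A_t\psi_t\|_2^2\le\int\psi_tA_t\psi_t\le(1-h\varepsilon^2\ell^{-C})\|\psi_t\|_2^2.$$
By antisymmetry and (10),
$$\int\psi_t\,e\cdot F_t\le\iint\mathbf 1_{\{\varphi_t(x)>r\}}|\nabla u_t|\,|g_t|\lesssim\varepsilon^{0.485}\Theta(r).$$
Since $\psi_0=0$, it follows that $\|\psi_t\|_2^2\lesssim\varepsilon^{-1.515}\Theta(r-1)$. Chebyshev's inequality now gives $\Theta(r+r_1)\le\frac12\Theta(r-1)$.

After $O(\ell)$ iterations, $\Theta$ is below $1/N$ and hence zero. Allowing one more step of the dynamics, we get $\operatorname{diam}Y_t\le\varepsilon^{-0.759}$ for $t\le T$. We may therefore take $n_0$ to be a power of two between $\frac12\varepsilon^{-0.76}$ and $\varepsilon^{-0.76}$.

**Step 3: the correctors.** For $n\le\varepsilon^{-0.48}$, (10) allows $b_t=0$ and $\zeta_t=h\eta s/n$. At larger scales we correct only for the points that are crowded or moving.

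Let $m=\varepsilon^{0.21}$, and take $R\asymp\varepsilon^{-0.57}$ in Lemma A.4. Divide time into consecutive blocks. A block starting at $t_0$ ends at the first $t_1$ for which $\sum_{t=t_0}^{t_1}d_t>\sqrt m$, if there is one. By (11), an interval $I$ contains at most $1+\sqrt{h|I|E/m}$ block ends.

For each block, let $B\subset\Omega$ consist of the points $y$ for which at least one of the following holds:

- $u_{t_0}(y)$ lies in a square with $\nu_P>E/m$ at time $t_0$;
- $|u_t(y)-u_{t_0}(y)|>1$ at some time in the block.

Points of the first kind have mass $\lesssim m$, by Step 1. Points of the second kind have mass at most $m$, by the inequalities of Minkowski and Chebyshev.

Points outside $B$ stay near squares of mass at most $E/m$, and $(1+|v|)^{-3}$ is summable over the squares. Throughout the block we therefore have
$$|F_t(x)|\le C\gamma E/m+C\gamma V_B(x),\qquad V_B(x)=\int_B\langle u_t(x)-u_t(y)\rangle^{-1}d\mu(y). \tag{12}$$
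Take $\alpha=\gamma\Lambda^{16}$ and define
$$b_t(x)=\alpha\int_B\chi(u_t(x)-u_t(y))\,d\mu(y),$$
where $B$ belongs to the block containing $t$. By (4), $\|b_t\|_\infty\lesssim\gamma mR\lesssim\varepsilon^{-0.37}$ and $[b_t]\lesssim\gamma m\le\varepsilon^{0.2}$. Thus (C1) holds.

Suppose that $t$ and $t+1$ lie in one block. In $b_{t+1}$, replace $u_{t+1}(x)$ by $A_tu_t(x)$ and $u_{t+1}(y)$ by $u_t(y)$. This costs at most $C\alpha\Lambda\big(\mu(B)h|F_t(x)|+\mu(B)^{1/2}d_t\big)$, and $C\alpha\Lambda\mu(B)\le1$. Applying (5), we find
$$b_{t+1}-A_tb_t+h|F_t|\le2h|F_t|-ch\gamma\Lambda V_B\mathbf 1_{\rm taut}+\ell^C\gamma\big(hm/R+\sqrt m\,d_t\big).$$
At taut points, the negative term absorbs the term $V_B$ in (12). At slack points, $2|F_t|\le\eta s$ by (10). At a block end, the change of $B$ costs an additional $\ell^C\gamma mR$. So (C2) holds with numbers $\zeta_t$ that satisfy
$$\begin{aligned}\sum_{t\in I}\zeta_t&\lesssim\gamma\Big(\frac Em+\frac mR\Big)h|I|+\gamma mR+\gamma R\sqrt{mE\,h|I|}\\&\lesssim\varepsilon^{0.77}h|I|+\varepsilon^{-0.37}+\varepsilon^{0.02}\sqrt{h|I|}.\end{aligned}$$
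We have $\varepsilon^{-0.48}<n\le\varepsilon^{-0.76}$ and $\sqrt{h|I|}\le n+h|I|/n$, so (C3) follows. Lemma A.3 closes the induction, and $\operatorname{Lip}(Y_t)\le Cs\le\ell^{-5}$.

**Step 4: two explicit embeddings.** For $1\le L\le N$ and bounded $v$, integration against the Gaussian density gives
$$\mathbb E\,K(L|\Phi v|)\le\frac{C\ell}{1+L^2\|v\|^2}.$$
Average over pairs, using $d\ge2$, and apply Markov's inequality and Lemma A.5(i). With high probability,
$$\bar{\mathcal L}(L\Phi X)\lesssim L^2\varepsilon^2+\gamma/L^2.$$
For $L=\gamma^{1/4}\varepsilon^{-1/2}$, this is $\lesssim\varepsilon^{0.995}$. Also $\operatorname{Lip}(L\Phi X)\le L\varepsilon\|\Phi\|\le\varepsilon^{1/4}$. This completes (a).

Next, cut $\mathbb R^D$ by a randomly shifted grid of side $r\le1$. Translate the points of $L\Phi X$ that come from the $j$th occupied cube by $(jN^{10},0)$. A pair is cut with probability at most $C\|x_i-x_j\|/r$. A cut pair has expected attraction $O(\ell p_{ij})$ and negligible repulsion. An uncut pair has $\|x_i-x_j\|\le Cr$. Thus, with high probability,
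$$\inf\bar{\mathcal L}\lesssim L^2\varepsilon^2+\varepsilon/r+\gamma r^{d-2}/L^2.$$
Choosing $r=\gamma^{-1/d}$ and $L^2=\gamma^{1/d}/\varepsilon$ gives $\inf\bar{\mathcal L}\lesssim\varepsilon\gamma^{1/d}$.

**Step 5: minimizers are torn.** The affinity graph is connected, so minimizers exist. Let $u$ be the lift of a minimizer $Y^*$ with mean zero, and put $E^*=\bar{\mathcal L}(Y^*)\lesssim\varepsilon\gamma^{1/d}$.

At least half the points lie within $2\|u\|_1$ of the origin, so $\mathcal C(Y^*)\ge c(1+\|u\|_1)^{-2}$. By (9),
$$\|u\|_1\gtrsim\varepsilon^{-1/2}\gamma^{1/2-1/(2d)}. \tag{13}$$
For $0\le r\le r_*$, we have $r\le C\sqrt{\log(1+r^2)}+Cr_*\log(1+r^2)$. Apply this to $|\nabla u|$ on $\{q>0\}$, with $r_*=C\ell\operatorname{Lip}(Y^*)$. Lemma A.5(iii) gives
$$\|u\|_1\lesssim\varepsilon^{-1}\sqrt{E^*}+\varepsilon^{-1}\operatorname{Lip}(Y^*)E^*.$$
Up to logarithms, the first term is smaller than the right side of (13) by a factor $\gamma^{1/2-1/d}\ge\gamma^{1/6}$. For $\gamma\ge\ell^C$, the second term must therefore dominate. Hence
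$$\operatorname{Lip}(Y^*)\gtrsim\varepsilon^{-1/2}\gamma^{1/2-3/(2d)}\ge\varepsilon^{-1/2}.\qquad∎$$

### A.3 Lemmata

For $n>0$, let $\omega_n(r)=r-r^2/2n$ on $[0,n]$, and $\omega_n(r)=n/2$ for $r>n$. Couple two transitions of $Q$ by using (W1) with probability $h$ and letting both walkers stay otherwise. The function $\omega_n$ is concave and nondecreasing, with second derivative $-1/n$ on $(0,n)$. Hence, for $0<\rho=\rho(x,x')<\infty$,
$$\mathbb E\,\omega_n(\rho(Z,Z'))\le\omega_n(\rho)-\frac{h\theta^3}{2n}\mathbf 1_{\{\rho\le n\}}. \tag{14}$$

**Lemma A.7 (Gradient estimate, after [17]).** *For bounded real $\varphi$ and $t\ge1$,*
$$|\nabla Q^t\varphi|\le3\theta^{-3}(ht)^{-1/2}\rho\operatorname{osc}\varphi.$$

*Proof.* Assume that $\operatorname{osc}\varphi=1$. We claim that, for $0\le j\le t$,
$$|\nabla Q^j\varphi|\le1-\frac jt+\frac\rho n+\frac{2n}{h\theta^3t}\,\omega_n(\rho).$$
This is trivial when $j=0$, $\rho=0$ or $\rho>n$. Otherwise it follows from the case $j-1$ by (W1) and (14). Take $j=t$ and $n=\sqrt{ht}$. ∎

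The next lemma lets us remove the nonlinear part of the attraction.

**Lemma A.8 (Errors in divergence form).** *Let $G_t$ be antisymmetric, with $|G_t|\le b$ wherever $q>0$. For $1\le n\le2N$, define*
$$w_0=0,\qquad w_{t+1}=(1-h/n^2)Qw_t+h\operatorname{div}G_t.$$
*Then $\|w_t\|_\infty\le C\Lambda^{1/2}bn$ and $[w_t]\le C\Lambda^{9/2}b$.*

*Proof.* We may assume that $G_t$ is real. We first show that every such sequence satisfies
$$\Big\|h\sum_{j<T}Q^j\operatorname{div}G_j\Big\|_\infty\le2b\sqrt{hT\Lambda}. \tag{15}$$
This is trivial if $hT\le1$, so assume $hT>1$.

For a probability density $\nu$, put $\operatorname{Ent}\nu=\int\nu\log\nu$ and $\mathcal J(\nu)=\iint|\nabla\sqrt\nu|^2q$. Antisymmetry and Cauchy–Schwarz give
$$\Big|\int\nu\operatorname{div}G_j\Big|=\frac12\Big|\iint\nabla\nu\,G_j\,q\Big|\le\frac b2\,\mathcal J(\nu)^{1/2}.$$
The inequality $r\log(r/r')-r+r'\ge(\sqrt r-\sqrt{r'})^2$ gives
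$$\operatorname{Ent}\nu-\operatorname{Ent}Q\nu\ge\iint\big(\sqrt{\nu(z)}-\sqrt{Q\nu(x)}\big)^2Q(x,dz)\,d\mu(x)\ge\frac h2\,\mathcal J(\nu).$$
In the last step, each jump is paired with an equal amount of holding probability. If $\nu\le N$, it follows that $h\sum_j\mathcal J(Q^j\nu)\le2\log N$. By Cauchy–Schwarz in $j$, the sum in (15), integrated against $\nu$, is at most $b\sqrt{hT\Lambda}$ in absolute value.

Now start the chain at a point $x$ with $\bar q(x)>0$; the other points contribute zero. The first jump takes expected time $1/(h\bar q(x))$, and $|\operatorname{div}G_j(x)|\le b\bar q(x)$. So the times before that jump contribute at most $b$. Conditionally on the jump time, the new position has density $q(x,\cdot)/\bar q(x)\le N$. This proves (15).

Write
$$w_t=h\sum_{j<t}(1-h/n^2)^jQ^j\operatorname{div}G_{t-1-j},\qquad T_l=2^l\lceil1/h\rceil.$$
The terms with $j<T_0$ have total size at most $b$. By (15), the terms with $T_l\le j<2T_l$ sum to $Q^{T_l}f_l$, where
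$$\|f_l\|_\infty\le2b\,e^{-2^l/n^2}\sqrt{hT_l\Lambda}.$$
Summing over $l$ gives the first bound. Lemma A.7 gives $[Q^{T_l}f_l]\le C\theta^{-3}b\sqrt\Lambda\,e^{-2^l/n^2}$. Since $\sum_le^{-2^l/n^2}\le C\Lambda$, the second bound follows. ∎

**Proof of Lemma A.3.** Put $\xi=12\eta/\theta^3\le12\Lambda^{-2}$. We claim that, for $S\ge s/2$ and each scale $n\le n_0$,
$$|\nabla u_t|\le S\rho\ \text{ whenever }\rho>n\quad\Longrightarrow\quad|\nabla u_t|\le S\rho+3\xi sn\ \text{ for all pairs}, \tag{16}$$
where both sides refer to all $t\le T$.

The conclusion of (16) gives its hypothesis at scale $n/2$, with $S+6\xi s$ in place of $S$. Start from $n=n_0$ and $S=s/2$. There are at most $2\Lambda$ scales, so the conclusion at $n=1$ gives $[u_T]\le s/2+12\Lambda\xi s\le s$. It remains to prove (16).

*Removing the nonlinearity.* Let $(b_t,\zeta_t)$ be the corrector at scale $n$. Apply Lemma A.8 to $(a_t-1)\nabla u_t$ and to $(a_t-1)\nabla b_t$, obtaining $w_t$ and $w'_t$. Both fields are bounded by $\Lambda^{-10}s$. Thus
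$$\|w_t\|_\infty,\ \|w_t'\|_\infty\le\eta sn,\qquad[w_t],\ [w_t']\le\eta s.$$
Define $z_0=0$ and $z_{t+1}=(z_t+\zeta_t-h\eta s/n)_+$. By (C3), $0\le z_t\le\eta sn$. Put
$$v_t=u_t-w_t,\qquad B_t=b_t-w_t'-z_t.$$
Equation (3) and condition (C2) give
$$\begin{aligned}|v_{t+1}-Qv_t|&\le h|F_t|+h\eta s/n,\\ B_{t+1}-QB_t&\le-h|F_t|+2h\eta s/n+h\eta s\,\mathbf 1_{\rm slack}.\end{aligned} \tag{17}$$

*The barrier.* For pairs at finite distance $\rho$, define
$$\Psi_t(x,x')=|v_t(x)-v_t(x')|+B_t(x)+B_t(x')-S\rho-\xi s\big(n+\omega_n(\rho)+\omega_1(\rho)\big).$$
We have $2\|w_t\|_\infty+2\|B_t\|_\infty\le8\eta sn\le\xi sn$. So $\Psi_t\le0$ implies the conclusion of (16). The same bound shows that $\Psi_t\le0$ when $t=0$, $\rho=0$ or $\rho>n$.

Suppose that $\Psi_t\le0$ everywhere and $\Psi_{t+1}(x,x')>0$, for some $t<T$. Then $0<\rho\le n$. Combine (17) with (W1) and (14). The forces cancel. The errors of total size $6h\eta s/n$ are canceled by the gain from $\omega_n$, because $\xi\theta^3/2=6\eta$. We are left with
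$$0<\Psi_{t+1}(x,x')\le\mathbb E\Psi_t(Z,Z')+h\eta s\big(\mathbf 1_{\rm slack}(x)+\mathbf 1_{\rm slack}(x')-6\cdot\mathbf 1_{\{\rho\le1\}}\big).$$
Hence $\rho>1$, and one of the two points, say $x$, is slack. Both walkers stay with probability at least $\frac12$, so we also have $\Psi_t(x,x')>-4\eta s$.

*The contact point is taut.* Let $z$ satisfy $q(x,z)>0$ and $\rho(z,x')\le\rho-\theta$. Subtracting $\Psi_t(z,x')\le0$ from $\Psi_t(x,x')>-4\eta s$ gives
$$|v_t(x)-v_t(z)|+|B_t(x)-B_t(z)|\ge S\theta-4\eta s.$$
Therefore $|u_t(x)-u_t(z)|\ge\theta s/2-7\eta s\ge\theta s/4$. By (W2), a step from $x$ reaches such a point $z$ with probability at least $\theta$. So $x$ is taut, a contradiction. ∎

**Proof of Lemma A.4.** Let $f_r(v)=(r^2+|v|^2)^{1/2}$. The eigenvalues of its Hessian are $r^2/f_r^3$ and $1/f_r$. Define
$$\chi=\sum_{l=0}^J(f_{2^ls}-f_R).$$
Each summand is bounded by $R$, has gradient of norm at most one, and has Hessian of norm at most $1/\langle v\rangle$. This gives (4). For its last inequality, use the Hessian bound when $|v-v'|\le\langle v\rangle/2$ and the gradient bound otherwise.

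If $\langle v\rangle\le R$, some $r=2^ls$ in the sum lies in $[\langle v\rangle,2\langle v\rangle)$. The Hessian of that $f_r$ is at least $1/(6\langle v\rangle)$. Hence, for every $v$,
$$\nabla^2\chi(v)\ge\frac1{6\langle v\rangle}-\frac{C\Lambda}R.$$
Let $Z$ have law $A_t(x,\cdot)$. Then $|u_t(Z)-u_t(x)|\le s$, and the variance of $u_t(Z)$ is at most $hs^2$. Since the holding probability is at least $\frac12$, this variance is at least $\frac12\mathbb E|u_t(Z)-u_t(x)|^2$. At a taut point, that is at least $h\theta^3s^2/64$. Taylor expansion of $\chi$ about the mean of $u_t(Z)-\xi$ gives (5). ∎

**Proof of Lemma A.5.** Let $\mu$ be uniform on each component, with mass equal to the fraction of samples in that component. Apply (G1) on each component to obtain the cells.

Write $\hat o$ for a uniform error $O(\ell^{-A})$, where $A$ can be made as large as needed by increasing $C_0$. The quantities $\varepsilon$, $N^{\beta-1}$ and $1/\tau$ are $\hat o$. With high probability, the cells have radius $\hat o\,\varepsilon$ and the density of $\mu$ is $(1+\hat o)/\mathrm{Vol}(\mathcal M)$.

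*The affinities.* We always have $7\Delta^{\mathcal E}(x_i,x_j)\ge\|x_i-x_j\|$. Suppose that $d_{\mathcal M}(x_i,x_j)\le2\varepsilon\ell$. Then the two points are adjacent, and each has at least $cN$ neighbors. A neighbor of only one of them either comes from an extra edge or lies in the shell
$$\big\{z:\ \big|\|z-x_i\|-r_0\big|\le2\varepsilon\ell\big\}.$$
Comparison with the cells shows that this shell contains $O(N\varepsilon\ell)$ samples. The two neighborhood measures therefore differ by $\hat o$ in total variation. Any two points of their supports are within three hops, so $\kappa^\circ=1-\hat o$. It follows that $7\Delta^{\mathcal E}=(1+\hat o)d_{\mathcal M}$ for such pairs.

Let $\varepsilon'\in[\varepsilon/2,2\varepsilon]$, $x\in V_i$ and $z\in V_j$. If $d_{\mathcal M}(x,z)\le\varepsilon\ell$, we have shown that
$$\big(7\Delta^{\mathcal E}(x_i,x_j)/\varepsilon'\big)^2=d_{\mathcal M}(x,z)^2/\varepsilon'^2+\hat o.$$
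Otherwise the left side is at least $c\ell^2$.

Sums over $j$ thus become Gaussian integrals in normal coordinates. At bandwidth $\varepsilon'/7$, the row sum is $(1+\hat o)N(\pi\varepsilon'^2)^{d/2}/\mathrm{Vol}(\mathcal M)$, and the mean exponent is $d/2+\hat o$. So the perplexity is $(1+\hat o)\tau(\varepsilon'/\varepsilon)^d$. Perplexity increases with bandwidth, and hence $7\sigma_i=(1+\hat o)\varepsilon$. Consequently,
$$k=(1+\hat o)\frac{N(\pi\varepsilon^2)^{d/2}}{\mathrm{Vol}(\mathcal M)},\qquad p_{ij}=(1+\hat o)\,e^{-d_{\mathcal M}(x,z)^2/\varepsilon^2}\quad\text{if }d_{\mathcal M}(x,z)\le\varepsilon\ell,\ i\ne j.$$

Define a step as follows. With probability $\frac14$, run Brownian motion for time $\varepsilon^2/2$, and accept its endpoint if that lies within distance $\varepsilon\ell$. Otherwise stay. By (G2), the resulting kernel is symmetric, with $\bar q\ge\frac15$ and $q\le C\varepsilon^{-d}\le N\bar q$. Comparing (G2) with the last display proves (i). Within a cell we set $a=1$.

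*The metric.* Let $f(r)=(1-e^{-br})/b$, where $b$ is a large constant. For points at finite distance $r=d_{\mathcal M}(x,x')$, put
$$\rho(x,x')=\frac{f(r)/\varepsilon+\mathbf 1_{\{r>0\}}}{2\ell},$$
and let $\rho=\infty$ between components. This is a metric, and $\rho\le1$ when $r\le\varepsilon\ell$. On the range of finite distances, $c\le f'\le1$. This gives the first part of (ii). The second part follows by chaining along a geodesic.

Couple the two Brownian proposals by (G3), and let $r'$ be the distance between their endpoints. Then
$$\mathbb Er'\le r+C\varepsilon^2,\qquad\mathbb P[r'\le(r-\varepsilon)_+]\ge c.$$
If $r\ge\varepsilon$, the identity $f''=-bf'$ gives
$$\mathbb Ef(r')-f(r)\le f'(r)(C-cb)\varepsilon^2\le-c'\varepsilon^2$$
for large $b$. If $0<r<\varepsilon$, the expectation of $f/\varepsilon$ rises by at most $C\varepsilon$, while that of the indicator drops by $c$.

In both cases, $\rho$ drops by at least $c\varepsilon/\ell$ in expectation, and by at least $c/\ell$ with probability bounded below. Rejections have probability $O(e^{-c\ell^2})$ and do not affect these conclusions. This proves (W1).

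If $\rho>1$, then $r>\varepsilon\ell$. Consider the ball of radius $\varepsilon$ whose center lies at distance $2\varepsilon$ from $x$ on a shortest geodesic to $x'$. A step from $x$ reaches this ball with probability at least $c$. This proves (W2).

*The Poincaré inequalities.* Use $Q$ with $h=1$. All distances are at most $C/\varepsilon$, so Lemma A.7 shows that $Q^{t_0}$ halves oscillations for some $t_0\lesssim\varepsilon^{-2}$. Applying that lemma on consecutive intervals of length $t_0$ gives
$$\sum_{j\ge0}[Q^j\psi]\lesssim\varepsilon^{-1}\operatorname{osc}\psi.$$
Moreover,
$$\int\Big(\varphi-\int\varphi\Big)\psi=\sum_{j\ge0}\int\varphi\,(Q^j-Q^{j+1})\psi=\frac12\sum_{j\ge0}\iint\nabla\varphi\,\nabla Q^j\psi\;q.$$
Taking $\psi=\operatorname{sign}(\varphi-\int\varphi)$ proves the first inequality in (iii). If $\varphi\ge0$ vanishes on half the space, then $\|\varphi^2-\int\varphi^2\|_1\ge\frac12\|\varphi\|_2^2$. Apply the first inequality to $\varphi^2$ and use Cauchy–Schwarz to obtain the second. ∎
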